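# Empirical Choice of the Kernel under the $L_p$ Error with Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded density on the $d$-dimensional unit sphere, $d\ge2$, is estimated with a kernel estimator. For a smooth density and a fixed kernel function, Klemelä proved that a plug-in smoothing parameter is asymptotically optimal for the $L_2$ error. Here the comparison is extended to all rotation invariant kernels, of any sign and shape, and to the $L_p$ error, without smoothness assumptions. Let $\rho_n$ be the risk of the best of all kernels. When $2d/(2d-1)\le p<4$, a kernel can be chosen empirically from any given family so that its error exceeds the smallest error in the family by $O(\rho_n+n^{-1/2})$ in the mean. This range is sharp, except that $p=4$ is left undecided. For $p<2d/(2d-1)$ and for $p>4$, no estimator has risk $O(\rho_n+n^{-1/2})$ at every smooth positive density, and the exponent of the unavoidable loss is determined. Asymptotic optimality of an empirical smoothing parameter for smooth bounded densities follows as a corollary.

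**Key words and phrases:** kernel estimator, kernel selection, $L_p$ error, oracle inequality, smoothing parameter, spherical data.

**AMS subject classifications:** Primary 62G07; secondary 62H11.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent points of $S_d=\{x\in\mathbf R^{d+1}:\|x\|=1\}$, $d\ge2$, with a common density $f$. Densities, integrals and norms are taken with respect to the uniform probability measure $\sigma$. Passing to the Lebesgue measure only multiplies the errors by a constant. The exponent $1\le p<\infty$ is fixed. A function $K:[-1,1]\to\mathbf R$ is identified with the *zonal* function $y\mapsto K(\eta'y)$, where $\eta\in S_d$ is a fixed pole.

**Definition 1.1** *A kernel is a zonal function $K\in L_p$ with $\int K=1$. The kernel estimator and the risk of the best kernel are*
$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x'X_i),\qquad \rho_n(f)=\inf_K\mathrm E\|\hat f_K-f\|_p .$$

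The usual estimator is obtained from the normalized kernels
$$K_\kappa(t)=c(\kappa)L(\kappa\arccos t),\tag{1}$$
where $L$ is fixed and $\kappa>0$ is the smoothing parameter. Theorem 5.1 of Klemelä (n.d.) says that a plug-in choice of $\kappa$ has asymptotically the same mean integrated squared error as the optimal deterministic sequence $\kappa_n^*$; see also Klemelä (2000). It assumes a continuous density of known even smoothness $s$, a regular kernel function of class $s$, and an initial estimator satisfying moment conditions.

In this article the family (1) is replaced by an arbitrary family $\mathcal K$ of kernels, the error is measured in $L_p$, and the density is only assumed to be bounded. An empirical choice $\hat K\in\mathcal K$ is constructed for which
$$\mathrm E\|\hat f_{\hat K}-f\|_p\le \mathrm E\inf_{K\in\mathcal K}\|\hat f_K-f\|_p+C\left(\rho_n(f)+n^{-1/2}\right),\qquad \frac{2d}{2d-1}\le p<4.\tag{2}$$
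The constant depends on $f$ but not on $\mathcal K$. Under Klemelä's assumptions the last term is negligible, and the optimality asserted in his theorem follows. When $\mathcal K$ consists of all kernels, (2) says that the best kernel is matched up to a constant factor and a parametric term.

The two end points in (2) are intrinsic. Put
$$\gamma=\max\left\{\frac{2p}{p+2d(p-1)},\ 1,\ 2-\frac4p\right\}.\tag{3}$$
Then $\gamma=1$ exactly when $2d/(2d-1)\le p\le4$; on the ordinary sphere this is $4/3\le p\le4$. If the best kernel has risk $t/\sqrt n$, $t\ge1$, then a risk of order $t^\gamma/\sqrt n$ is attainable, with an arbitrarily small loss in the exponent when $p\ge4$. When $\gamma>1$, no estimator attains a smaller exponent. In particular, the best kernel cannot be matched under the $L_1$ error.

The best kernel for the $L_2$ error on the real line was found by Watson and Leadbetter (1963). It depends on the unknown density. Rigollet (2006) and Dalelane (2005) gave estimators which compete in $L_2$, with leading constant one, with the kernels having a monotone Fourier transform. Lerasle, Magalhães and Reynaud-Bouret (2016) treated finite families of kernels in $L_2$. For spherical data, cross-validation was considered by Hall, Watson and Cabrera (1987), and Pham Ngoc (2019) proved an $L_2$ oracle inequality for the smoothing parameter.

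For the $L_1$ error, Devroye and Lugosi (1996, 2001) selected the smoothing parameter, and finitely many parameters of the kernel, within a factor three. Goldenshluger and Lepski (2011) proved $L_p$ oracle inequalities for the bandwidths of a fixed kernel. All these results restrict the shape or the size of the family. Comparison with all kernels under the $L_p$ error has apparently not been studied before.

Section 2 describes what a small risk implies about a kernel. Section 3 contains the selection rule and the main theorem, and Section 4 contains the lower bounds. The proofs are given in Sections 5–7.

Some facts about spherical harmonics are needed (Dai and Xu, 2013). Let $\mathcal H_\ell$ be the space of real harmonics of degree $\ell\ge0$. Its dimension $N_\ell$ is of the order $(\ell+1)^{d-1}$, and $N_\ell\ge\ell+1$. The projection of $g$ on $\mathcal H_\ell$ is $g_\ell=Z_\ell*g$, where $K*g(x)=\int K(x'y)g(y)\,d\sigma(y)$ and $Z_\ell$ is zonal with $\|Z_\ell\|_2^2=\|Z_\ell\|_\infty=N_\ell$. For a zonal $K\in L_2$,
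$$K=\sum_\ell\lambda_\ell Z_\ell,\qquad \|K\|_2^2=\sum_\ell\lambda_\ell^2N_\ell,\qquad (K*g)_\ell=\lambda_\ell g_\ell .$$
The numbers $\lambda_\ell$ are the multipliers of $K$. For a set $D$ of degrees, put $N(D)=\sum_{\ell\in D}N_\ell$ and $g_D=\sum_{\ell\in D}g_\ell$. Then $\|g_D\|_\infty\le N(D)^{1/2}\|g_D\|_2$. A polynomial is a function with finitely many nonzero $g_\ell$.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$, $p$ and the parameters $B$, $\epsilon$, $m$ introduced below.

## 2 The Risk of an Arbitrary Kernel

Let $f\le B$. For a zonal $K\in L_2$, not necessarily integrating to one, define
$$a_n(K)=1+\|K\|_2+\sqrt n\,\|f-K*f\|_p .$$
No asymptotic expansion of the risk is available for an arbitrary kernel. The next lemma is used in its place.

**Lemma 2.1** *Let $f\le B$ be a density.*

(i) *There is a zonal $K\in L_2$ with $a_n(K)\le C(1+\sqrt n\,\rho_n(f))$.*

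(ii) *If $K$ is a bounded kernel with $\|K\|_\infty\le\sqrt n\,\|K\|_2$, then $\sqrt n\,\rho_n(f)\le Ca_n(K)$.*

Part (i) shows that
$$\sqrt n\,\rho_n(f)\to\infty\quad\text{if $f$ is not a polynomial.}\tag{4}$$
Indeed, otherwise there is a sequence of zonal functions, bounded in $L_2$, for which $K*f\to f$ in $L_p$. Their multipliers tend to one at every degree with $f_\ell\ne0$, so there can be only finitely many such degrees.

When $p\le2$, the small multipliers of a kernel can be discarded.

**Lemma 2.2** (i) *Let $p\le2$. For every zonal $K\in L_2$ there is a finite set $D$ with*
$$a_n(K_D)+N(D)^{1/(2d)}\le Ca_n(K)^\gamma .$$

(ii) *For $x\ge1$ there are at most $e^{Cx}$ sets $D$ with $N(D)\le x^d$, and each has at most $Cx$ elements.*

When $p>2$, small multipliers can produce high peaks. These are controlled with the norm
$$\|v\|_*=\sum_\ell N_\ell^{1/2}\|v_\ell\|_2\ \ge\ \|v\|_\infty .$$
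Put $\Lambda_h(v)=\int(|v|-h)_+$. For $h,h'>0$ and $q\ge1$,
$$\Lambda_{h+h'}(v+w)\le\Lambda_h(v)+\Lambda_{h'}(w),\qquad \Lambda_h(v)\le h^{1-q}\|v\|_q^q.\tag{5}$$

**Lemma 2.3** *Let $p>2$, $0<\epsilon<1$ and $1\le h\le A$. There is a finite set $\mathcal N(A,h)$ of polynomials with*
$$\log\#\mathcal N(A,h)\le C_1A^2h^{\epsilon-2}$$
*such that, whenever $\|v\|_*\le2A$, some $z\in\mathcal N(A,h)$ satisfies $\Lambda_{h/4}(v-z)\le Ch^{-p}$. Here $C_1\ge1$ is a constant.*

The proof uses Maurey's sampling argument (Pisier, 1981), which Barron (1993) applied to a similar norm. It also uses random bases of spherical harmonics, as in Burq and Lebeau (2013). The proofs of the three lemmas are given in Section 5.

## 3 Empirical Choice of the Kernel

A pilot estimator $\tilde g$ is constructed first. Given a nonempty family $\mathcal K$ of kernels, choose $\hat K\in\mathcal K$ so that
$$\|\hat f_{\hat K}-\tilde g\|_p\le\inf_{K\in\mathcal K}\|\hat f_K-\tilde g\|_p+n^{-1}.\tag{6}$$
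The choice can be made measurably from a countable dense subset of $\mathcal K$, because $\|\hat f_K-\hat f_{K'}\|_p\le\|K-K'\|_p$. Comparison with a pilot is the idea of the double kernel method of Devroye (1989). The difficulty is to find a pilot which competes with every kernel.

The construction combines minimum distance estimation (Yatracos, 1985; Devroye and Lugosi, 2001) with the choice of the smallest acceptable model (Lepski, 1990). Let $n\ge2$, $n_1=\lfloor n/2\rfloor$, and
$$Y_\ell(x)=n_1^{-1}\sum_{i\le n_1}Z_\ell(x'X_i).$$
For $A\in\{1,2,4,\dots\}$ we define a model $\mathcal M_A$, increasing in $A$, and a finite set $\Psi_A$ of bounded test functions $\psi$ with weights $k(\psi)\ge1$. They depend only on the first $n_1$ observations.

*The case $p\le2$.* Put $\epsilon=1$, and let $V_D$ be the span of $Y_\ell$, $\ell\in D$. The model $\mathcal M_A$ consists of the functions at $L_p$ distance less than $A/\sqrt n$ from some $V_D$ with $N(D)\le A^{2d}$.

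For each $D$ with $N(D)\le2A^{2d}$, take a $1/2$-net of the $L_p$ unit sphere of $V_D$, having at most $5^{\#D}$ points. Greedy selection from normalized rational combinations makes the net measurable. For each point $z$ of the net, put $\psi_z=|z|^{p-1}\operatorname{sign}z$ and include in $\Psi_A$ the function $\psi_zI\{|\psi_z|\le\sqrt n/A\}$. By Lemma 2.2 (ii), $\log\#\Psi_A\le C_0A^2$ for a constant $C_0$. All weights are $k=(C_0+1)A^2$.

*The case $p>2$.* Put $\epsilon=(4-p)/2$ if $p<4$, and let $0<\epsilon<1$ be arbitrary if $p\ge4$. Define
$$b_\ell=(N_\ell/n_1)^{1/2},\qquad \hat g=\sum_{\ell:\,N_\ell\le n}Y_\ell\,I\{\|Y_\ell\|_2>6b_\ell\}.$$
The model $\mathcal M_A$ consists of the functions at $L_p$ distance less than $A/\sqrt n$ from the set $\{\hat g+v:\|v\|_*\le A^2/\sqrt n\}$. For $h=1,2,4,\dots,A$ and $z\in\mathcal N(A,h)$, include in $\Psi_A$ the indicators of $\{z>h\}$ and $\{z<-h\}$, with weight $k=2C_1A^2h^{\epsilon-2}$.

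The function $\hat g$ is a block threshold estimator (Hall, Kerkyacharian and Picard, 1998). Eigenspaces are used as blocks also by Klopp and Noskov (2026). An $\ell_1$ norm of Fourier coefficients was used to compete with an unknown filter by Juditsky and Nemirovski (2009).

In both cases
$$\sum_{\psi\in\Psi_A}e^{-k(\psi)}\le2A\exp(-A^\epsilon).\tag{7}$$
A function $g$ *passes the test* $\psi$ if
$$\left|\frac1{n-n_1}\sum_{i>n_1}\psi(X_i)-\int g\psi\right|\le2\|\psi\|_2\sqrt{\frac{Bk(\psi)}n}+3\|\psi\|_\infty\frac{k(\psi)}n.\tag{8}$$
It is *$A$-acceptable* if it belongs to $\mathcal M_A$ and passes all tests in $\Psi_{A'}$ for all $A'\ge A$. Fix a sequence which is $L_p$ dense in the set of densities bounded by $B$. Take the smallest $A$ for which some member of the sequence is $A$-acceptable, and let $\tilde g$ be the first such member. The proof shows that it exists with probability one when $f\le B$. If it does not exist, put $\tilde g=1$.

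Let $\bar\gamma=\gamma$ for $p<4$ and $\bar\gamma=\gamma+\epsilon$ for $p\ge4$.

**Theorem 3.1** *Let $d\ge2$, $1\le p<\infty$, $n\ge2$, and let $f\le B$ be a density. There is a random variable $R_n\ge0$ such that, for every family $\mathcal K$, the choice (6) satisfies*
$$\|\hat f_{\hat K}-f\|_p\le\inf_{K\in\mathcal K}\|\hat f_K-f\|_p+R_n,$$
*and for every $m\ge1$,*
$$\mathrm E^{1/m}R_n^m\le Cn^{-1/2}\left(1+\sqrt n\,\rho_n(f)\right)^{\bar\gamma}.$$
*In particular, if $2d/(2d-1)\le p<4$, then $\mathrm E^{1/m}R_n^m\le C(\rho_n(f)+n^{-1/2})$.*

The bound $B$ need not be known. Partition $S_d$ into $\lceil\sqrt n\rceil$ cells of equal measure, whose largest diameter tends to zero. Let $\hat B$ be twice the maximum of the corresponding histogram, rounded up to an integer.

**Corollary 3.2** *Let the pilot be computed with $B=\hat B$. Then Theorem 3.1 holds for every bounded density, with $C$ depending also on $f$. If $2d/(2d-1)\le p<4$ and $\mathcal K$ consists of all kernels, then*
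$$\limsup_{n\to\infty}\frac{\mathrm E\|\hat f_{\hat K}-f\|_p}{\rho_n(f)}<\infty$$
*for every bounded density which is not a polynomial.*

The next corollary returns to the smoothing parameter. Let $\mathbf F(s,p)$, $s\ge2$ even, be the smoothness class of Klemelä (n.d., Section 2). Only the following case of his Theorem 2.5 (ii) is needed. If $f\in\mathbf F(s,p)$, and $L$ is bounded and compactly supported with
$$\int_0^\infty t^{d-1}L(t)\,dt\ne0,\qquad\int_0^\infty t^{2i+d-1}L(t)\,dt=0\quad(i=1,\dots,s/2),\tag{9}$$
then $\|f-K_\kappa*f\|_p=o(\kappa^{-s})$.

**Corollary 3.3** *Let $1\le p<4$, and let $f\in\mathbf F(s,p)$ be a bounded density. Let the pilot be computed with $B=\hat B$. Then, for every family $\mathcal K$ and every $m\ge1$,*
$$\mathrm E^{1/m}\|\hat f_{\hat K}-f\|_p^m\le\mathrm E^{1/m}\inf_{K\in\mathcal K}\|\hat f_K-f\|_p^m+o\left(n^{-s/(2s+d)}\right).$$

Take $p=m=2$ and the family (1), so that (6) selects a smoothing parameter $\hat\kappa$. In the setting of Klemelä's Theorem 5.1, the mean integrated squared error at $\kappa_n^*$ is of the exact order $n^{-2s/(2s+d)}$, by his formula (15). Hence
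$$\mathrm E\|\hat f_{K_{\hat\kappa}}-f\|_2^2\le(1+o(1))\,\mathrm E\|\hat f_{K_{\kappa_n^*}}-f\|_2^2 .$$
The rule does not use $s$. The corollary also covers the $L_1$ error, and its benchmark is the best kernel in the family for the observed sample.

The proofs are given in Section 6. The constants have not been optimized, and no claim is made that the pilot can be computed efficiently.

## 4 Lower Bounds

The following theorem applies to all estimators, whether of the kernel type or not.

**Theorem 4.1** *Let $d\ge2$, and let $1\le p<2d/(2d-1)$ or $4<p<\infty$. Let $\check f_n$ be any sequence of estimators.*

(i) *For $B>1$ there are constants $c,t_0>0$, not depending on the estimators, such that for $t\ge t_0$ and $n\ge t^{8d+3}$,*
$$\sup\left\{\mathrm E\|\check f_n-f\|_p:\ f\le B,\ \rho_n(f)\le t/\sqrt n\right\}\ge c\,t^\gamma/\sqrt n .$$

(ii) *There is an infinitely differentiable density $f$, not a polynomial, with $1/2\le f\le3/2$ and*
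$$\limsup_{n\to\infty}\frac{\mathrm E\|\check f_n-f\|_p}{\rho_n(f)+n^{-1/2}}=\infty .$$

The two ranges correspond to two ways in which a kernel can use knowledge of $f$. For small $p$, it spreads a narrow peak of $f$ into an oscillating pattern which has too many parameters to be estimated. For large $p$, it focuses an oscillating part of $f$ into a narrow peak whose sign cannot be detected.

At $p=4$, Theorem 3.1 gives every exponent larger than one. Whether the exponent one is attainable there is not settled in this article. The proof of Theorem 4.1 is given in Section 7.

## 5 The Proofs for Section 2

Bernstein's inequality is used in the following form. The mean of $n$ i.i.d. centered variables, with variance at most $v$ and absolute value at most $b$, exceeds $\sqrt{2vx/n}+bx/(3n)$ in absolute value with probability at most $2e^{-x}$. For this and the other concentration inequalities below, see Boucheron, Lugosi and Massart (2013).

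**Proof of Lemma 2.1.** **(i)** Take a kernel $K$ with risk $\rho\le\rho_n(f)+n^{-1/2}$, and put $r=\rho+n^{-1/2}$. By Jensen's inequality $\|f-K*f\|_p\le\rho$. Thus $\mathrm E\|\hat f_K-K*f\|_1\le2\rho$ and $\|K*f\|_1\le1+\rho$. For independent random signs $\omega_i$, symmetrization gives
$$\mathrm E\Big\|\frac1n\sum_i\omega_iK(\cdot\,'X_i)\Big\|_1\le4\rho+\frac{1+\rho}{\sqrt n}\le5r .$$
Put $\xi_i=|K(x'X_i)|/(nr)$, $Q=(\sum_i\xi_i^2)^{1/2}$ and $\mu(x)=\mathrm EQ$. By Khintchine's inequality, $\int\mu\le5\sqrt2\le8$.

Let $Q_i$ be $Q$ with the $i$th term omitted. Then $Q\ge\sum_i\xi_i^2/(\xi_i+Q_i)$, where $0/0=0$. The variable $Q_i$ is independent of $\xi_i$, and $\mathrm EQ_i\le\mu$. By Jensen's inequality,
$$\mu\ge n\,\mathrm E\frac{\xi_1^2}{\xi_1+\mu}\ge\frac{\nu}{1+\mu},\qquad\text{where }\nu(x)=n\,\mathrm E\min(\xi_1^2,\xi_1).$$
Considering the cases $\mu\ge\sqrt\nu$ and $\mu<\sqrt\nu$, we get $\mu\ge\nu/(1+\sqrt\nu)$.

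Now $\nu=\Phi*f$, where $\Phi=\min\{K^2/(nr^2),|K|/r\}$. With $J=\int\Phi$ we have $\int\nu=J$ and $\nu\le BJ$. Therefore $J\le8(1+\sqrt{BJ})$, and so $J\le C$.

The function $K'=K\,I\{|K|\le nr\}$ satisfies $\|K'\|_2^2\le Jnr^2$ and $\|K-K'\|_1\le Jr$. Hence $\|f-K'*f\|_p\le\rho+BJr$, and $a_n(K')\le C\sqrt n\,r$.

**(ii)** The variance of $K(x'X_1)$ is at most $B\|K\|_2^2$. By Bernstein's inequality, for each $x$,
$$\mathrm E^{1/p}|\hat f_K(x)-K*f(x)|^p\le C\left(\|K\|_2/\sqrt n+\|K\|_\infty/n\right)\le C\|K\|_2/\sqrt n .$$
Integrate the $p$th power over $x$ and add the bias. □

**Proof of Lemma 2.2.** **(i)** Put $a=a_n(K)$, $u=f-K*f$, $A=2a^\gamma$ and $\tau=aA^{-d}\le1/2$. Let $D=\{\ell:|\lambda_\ell|>\tau\}$. Then $N(D)\le a^2/\tau^2=A^{2d}$. Because $u_\ell=(1-\lambda_\ell)f_\ell$,
$$f-K_D*f=u+H*u,\qquad H=\sum_{\ell\notin D}\frac{\lambda_\ell}{1-\lambda_\ell}Z_\ell .$$
Convolution with $H$ has norm at most $\|H\|_1\le\|H\|_2\le2a$ on $L_1$, and at most $2\tau$ on $L_2$. By the Riesz–Thorin theorem, with $\theta=2(1-1/p)$,
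$$\sqrt n\,\|H*u\|_p\le(2a)^{1-\theta}(2\tau)^\theta a\le2a^{2-\gamma d\theta}\le2a^\gamma .$$
The last step holds because $\gamma\ge2/(1+d\theta)$ by (3). Since $\|K_D\|_2\le a$, the assertion follows.

**(ii)** With $y=x^{1-d}$, the number of sets is at most
$$e^{yx^d}\sum_De^{-yN(D)}=e^x\prod_\ell(1+e^{-yN_\ell})\le\exp\Big(x+\sum_\ell e^{-yN_\ell}\Big)\le e^{Cx}.$$
The bound on $\#D$ follows from $N(D)\ge c(\#D)^d$. □

**Proof of Lemma 2.3.** Put $q=4(p+1)/\epsilon$. Take a uniformly distributed orthonormal basis $(e_j)$ of $\mathcal H_\ell$. For fixed $x$, the value $e_j(x)$ is distributed as $N_\ell^{1/2}$ times a coordinate of a uniform unit vector of $\mathbf R^{N_\ell}$. Hence $\mathrm E\|e_j\|_q^q\le C$, and some basis satisfies $\sum_j\|e_j\|_q^2\le CN_\ell$. Fix such a basis for each $\ell$, and call the functions $\phi_j=e_j/\|e_j\|_q$ atoms. By the Schwarz inequality, every $w\in\mathcal H_\ell$ is a combination $\sum c_j\phi_j$ with $\sum|c_j|\le CN_\ell^{1/2}\|w\|_2$.

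Let $\|v\|_*\le2A$. Put $M=A^2h^p$ and $D=\{\ell:\|v_\ell\|_2>2AN_\ell^{1/2}/M\}$. Then
$$N(D)\le\frac{M\|v\|_*}{2A}\le M,\qquad\|v-v_D\|_2^2\le\frac{2A\|v\|_*}M\le4h^{-p}.$$
Write $v_D=\sum c_j\phi_j$ in terms of atoms with degrees in $D$, where $\sum|c_j|\le C_2A$.

Let $\xi$ equal $C_2A\operatorname{sign}(c_j)\phi_j$ with probability $|c_j|/(C_2A)$, and zero with the remaining probability. Then $\mathrm E\xi=v_D$. Let $z$ be the mean of $\nu=\lceil A^2h^{\epsilon/2-2}\rceil$ independent copies of $\xi$. The Marcinkiewicz–Zygmund inequality, applied at each point, gives
$$\mathrm E\|v_D-z\|_q^q\le C\nu^{-q/2}A^q\le Ch^{q-q\epsilon/4}=Ch^{q-p-1}.$$
For a realization satisfying this bound, (5) yields
$$\Lambda_{h/4}(v-z)\le(8/h)\|v-v_D\|_2^2+(8/h)^{q-1}\|v_D-z\|_q^q\le Ch^{-p}.$$

It remains to count the functions $z$ which can arise. The degrees occurring in $z$ form a set $D'$ with $\#D'\le\nu$ and $N(D')\le M$. There are at most $M$ degrees with $N_\ell\le M$. Given $D'$, the function $z$ is determined by a multiset of size $\nu$ from at most $2M+1$ functions. Each of these two choices can be made in at most
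$$\binom{2\lfloor M\rfloor+\nu}{\nu}\le\big(e(1+2M/\nu)\big)^\nu\le(3eh^{p+2})^\nu$$
ways. Since $h\le A$, we have $\nu\le2A^2h^{\epsilon/2-2}$. Together with $1+\log h\le Ch^{\epsilon/2}$, this gives the bound for $\#\mathcal N(A,h)$. □

## 6 The Proofs for Section 3

The first lemma says that acceptable densities are close to each other.

**Lemma 6.1** *If $g$ and $g'$ are $A$-acceptable densities bounded by $B$, then $\|g-g'\|_p\le CA/\sqrt n$ for $p\le2$, and $\|g-g'\|_p\le CA^{\bar\gamma}/\sqrt n$ for $p>2$.*

**Proof.** Put $w=g-g'$ and $r=A/\sqrt n$. Then $|w|\le B$, and by (8),
$$\Big|\int w\psi\Big|\le4\|\psi\|_2\sqrt{Bk(\psi)/n}+6\|\psi\|_\infty k(\psi)/n,\qquad\psi\in\Psi_A.\tag{10}$$

*The case $p\le2$.* There are a set $D$ with $N(D)\le2A^{2d}$ and $v\in V_D$ with $\|w-v\|_p\le2r$. We may assume $v\ne0$. Take a point $z$ of the net within distance $1/2$ of $v/\|v\|_p$. The function $\psi_z$ has norm one in the dual of $L_p$, and $\int z\psi_z=1$. Thus $\|\psi_z\|_2\le1$ and
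$$\|v\|_p/2\le\int v\psi_z\le\int w\psi_z+2r .$$
Let $\psi\in\Psi_A$ be the truncation of $\psi_z$. Then $|\int w(\psi_z-\psi)|\le Br\|\psi_z\|_2^2\le Br$. Since $\|\psi\|_\infty\le1/r$ and $k(\psi)/n\le Cr^2$, inequality (10) gives $|\int w\psi|\le Cr$. Hence $\|w\|_p\le Cr$.

*The case $p>2$.* Now $y=w/r=v+u$, where $\|v\|_*\le2A$ and $\|u\|_p\le2$. Let $h$ run through $1,2,4,\dots$. We claim that
$$\sigma(|y|>2h)\le C\left(h^{\epsilon-4}I\{h\le A\}+h^{-p-1}+h^{-1}\Lambda_{h/4}(u)\right).\tag{11}$$
If $h>B/r$, the left side vanishes. If $h>A$, then $|v|\le2A\le h$, and the left side is at most $\sigma(|u|>h)\le2h^{-1}\Lambda_{h/4}(u)$.

Otherwise take $z$ from Lemma 2.3, and put $E=\{z>h\}$ and $\delta=2C_1h^{\epsilon-2}$. By (10) and $r\le B/h$,
$$\frac h2\sigma(E)-\Lambda_{h/2}(y-z)\le\int_Ey\le4\sqrt{B\sigma(E)\delta}+6r\delta\le\frac h4\sigma(E)+\frac{22B\delta}h .$$
Thus $\sigma(E)\le Ch^{\epsilon-4}+4h^{-1}\Lambda_{h/2}(y-z)$. The same bound holds for $\{z<-h\}$. Moreover,
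$$\sigma(|y|>2h)\le\sigma(|z|>h)+2h^{-1}\Lambda_{h/2}(y-z),\qquad\Lambda_{h/2}(y-z)\le Ch^{-p}+\Lambda_{h/4}(u).$$
This proves (11).

Finally,
$$\sum_hh^{p-1}\Lambda_{h/4}(u)\le\int|u|\sum_{h<4|u|}h^{p-1}\le C\|u\|_p^p,$$
and therefore
$$\|y\|_p^p\le2^p+\sum_h(4h)^p\sigma(|y|>2h)\le C+C\sum_{h\le A}h^{p-4+\epsilon}.$$
The last sum is bounded when $p<4$. When $p\ge4$ it is at most $CA^{p-4+\epsilon}$, and $1+(p-4+\epsilon)/p\le\bar\gamma$. □

**Lemma 6.2** *Let $f\le B$ be a density, let $K\in L_2$ be zonal, and let $m\ge1$.*

(i) *If $p\le2$ and $K=K_D$ for a finite set $D$, then*
$$\mathrm E^{1/m}\|\tilde g-f\|_p^m\le Cn^{-1/2}\big(a_n(K)+N(D)^{1/(2d)}\big).$$

(ii) *If $p>2$, then $\mathrm E^{1/m}\|\tilde g-f\|_p^m\le Cn^{-1/2}a_n(K)^{\bar\gamma}$.*

**Proof.** Take a member $f^\circ$ of the dense sequence with $\|f^\circ-f\|_p\le1/n$. Let $A_1$ be the smallest $A$ with $f^\circ\in\mathcal M_A$. Let $A_2$ be the smallest $A$ such that $f^\circ$ passes all tests in $\Psi_{A'}$, $A'\ge A$. Both $f^\circ$ and $\tilde g$ are $\max(A_1,A_2)$-acceptable. By Lemma 6.1 it suffices to bound the moments of $A_1$ and $A_2$.

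Condition on the first $n_1$ observations. We have $\operatorname{Var}\psi(X_n)\le B\|\psi\|_2^2$, $n-n_1\ge n/2$ and $|\int(f-f^\circ)\psi|\le\|\psi\|_\infty/n$. By Bernstein's inequality, $f^\circ$ fails the test $\psi$ with probability at most $2e^{-k(\psi)}$. By (7),
$$P(A_2>A)\le4\sum_{A'\ge A}A'\exp(-A'^{\,\epsilon}).$$
Hence every moment of $A_2$ is bounded by a constant. It remains to treat $A_1$. Put $u=f-K*f$.

**(i)** The function $\sum_\ell\lambda_\ell Y_\ell$ belongs to $V_D$. Its $L_p$ distance from $f^\circ$ is at most
$$n^{-1}+\|u\|_p+\Big\|\sum_\ell\lambda_\ell(Y_\ell-f_\ell)\Big\|_2 .$$
The last norm has mean at most $\|K\|_2/\sqrt{n_1}$, and changing one observation changes it by at most $2\|K\|_2/n_1$. By the bounded differences inequality, its $m$th moment is at most $(C\|K\|_2/\sqrt n)^m$. Thus $\mathrm E^{1/m}A_1^m\le C(a_n(K)+N(D)^{1/(2d)})$.

**(ii)** For $N_\ell\le n$, put $e_\ell=\|Y_\ell-f_\ell\|_2$ and $\zeta_\ell=e_\ell I\{e_\ell>3b_\ell\}$. For the other degrees put $\zeta_\ell=0$.

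The variable $e_\ell$ is the supremum of centered sample means over the unit ball of $\mathcal H_\ell$. Bousquet's inequality bounds such a supremum by $2\mathrm Ee_\ell+\sqrt{2vx/n_1}+2bx/n_1$ with probability at least $1-e^{-x}$, where $v$ bounds the variances and $b$ bounds the centered functions. Here $\mathrm Ee_\ell\le b_\ell$, $v=B$ and $b=2\sqrt n$. Consequently $W_\ell=(e_\ell-2b_\ell)_+$ satisfies $\mathrm E^{1/m}W_\ell^m\le C/\sqrt n$ for every $m$.

When $\zeta_\ell>0$ we have $W_\ell>b_\ell$ and $\zeta_\ell\le3W_\ell$. Hence $\zeta_\ell^2\le9W_\ell^6/b_\ell^4$, and
$$\mathrm E^{1/m}\Big(n\sum_\ell\zeta_\ell^2\Big)^m\le C\sum_\ell N_\ell^{-2}\le C.\tag{12}$$

Next it is shown that, for every $\ell$,
$$b_\ell\|\hat g_\ell-\lambda_\ell f_\ell\|_2\le C\left(\lambda_\ell^2b_\ell^2+\|u_\ell\|_2^2+\zeta_\ell^2\right).\tag{13}$$

Suppose $|\lambda_\ell|\ge1/2$. If $N_\ell\le n$, then $\|\hat g_\ell-f_\ell\|_2\le9b_\ell+\zeta_\ell$. If $N_\ell>n$, then $\|\hat g_\ell-f_\ell\|_2\le\|f\|_2\le\sqrt B\,b_\ell$. The left side of (13) is therefore at most $b_\ell(Cb_\ell+\zeta_\ell+\|u_\ell\|_2)$, and (13) follows from $b_\ell^2\le4\lambda_\ell^2b_\ell^2$.

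Suppose $|\lambda_\ell|<1/2$. Then $\|f_\ell\|_2\le2\|u_\ell\|_2$, so that $b_\ell\|\lambda_\ell f_\ell\|_2\le\lambda_\ell^2b_\ell^2+\|u_\ell\|_2^2$. If $\hat g_\ell\ne0$, then
$$6b_\ell<\|Y_\ell\|_2\le2\|u_\ell\|_2+3b_\ell+\zeta_\ell .$$
Hence $\|Y_\ell\|_2\le4\|u_\ell\|_2+2\zeta_\ell$ and $b_\ell\|\hat g_\ell\|_2\le\|Y_\ell\|_2^2/6$. This proves (13).

Sum (13) over $\ell$ and use $\|u\|_2\le\|u\|_p$. This gives
$$\sqrt n\,\|K*f-\hat g\|_*\le C\Big(a_n(K)^2+n\sum_\ell\zeta_\ell^2\Big).$$
Also $\|f^\circ-K*f\|_p<a_n(K)/\sqrt n$. By (12), $\mathrm E^{1/m}A_1^m\le Ca_n(K)$ for every $m$. □

**Proof of Theorem 3.1.** By (6) and the triangle inequality, one can take
$$R_n=2\|\tilde g-f\|_p+n^{-1}.$$
Let $K$ be given by Lemma 2.1 (i). For $p>2$ apply Lemma 6.2 (ii). For $p\le2$ apply Lemma 6.2 (i) to the function $K_D$ of Lemma 2.2 (i). □

**Proof of Corollary 3.2.** The expectation of the histogram converges to $f$ in $L_1$ and is bounded by $\|f\|_\infty$. Therefore its maximum converges to $\|f\|_\infty$, which is at least one. By Bernstein's inequality, for large $n$,
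$$\|f\|_\infty\le\hat B\le2\|f\|_\infty+2$$
outside an event of probability $\exp(-c\sqrt n)$, where $c$ depends on $f$.

The error of the pilot is always $O(\sqrt n)$, so the exceptional event is negligible in every moment. Outside it, the error is at most the sum of the errors of the pilots corresponding to the finitely many integers $B$ in the displayed interval. Thus Lemma 6.2 and Theorem 3.1 remain true with constants depending on $f$. The last assertion follows from (4). □

**Proof of Corollary 3.3.** Monomials are linearly independent, so there is an infinitely differentiable $L$, supported in $[1/2,1]$, which satisfies (9). For the corresponding kernels (1), as $\kappa\to\infty$,
$$\|f-K_\kappa*f\|_p=o(\kappa^{-s}),\qquad\|\Delta^jK_\kappa\|_2=O(\kappa^{d/2+2j}),\quad j\ge0,$$
where $\Delta$ is the Laplace operator of the sphere.

Let $D=\{\ell:\ell\le\kappa^2\}$ and $K=(K_\kappa)_D$. Since $\Delta=-\ell(\ell+d-1)$ on $\mathcal H_\ell$, we have $\|K_\kappa-K\|_2=O(\kappa^{d/2-2j})$ for every $j$. Also $N(D)^{1/(2d)}\le C\kappa\le C\kappa^{d/2}$. Hence
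$$n^{-1/2}\big(a_n(K)+N(D)^{1/(2d)}\big)=O\big(\kappa^{d/2}n^{-1/2}\big)+o(\kappa^{-s}).$$
Apply Lemma 6.2, as extended in the previous proof, with $\kappa=\delta n^{1/(2s+d)}$. Letting first $n\to\infty$ and then $\delta\to0$ gives $\mathrm E^{1/m}R_n^m=o(n^{-s/(2s+d)})$. □

## 7 Proof of Theorem 4.1

Let $J$ be a large integer. Fix an infinitely differentiable function $\chi$ which is supported in $[1,4]$ and equals one on $[2,3]$. Define the zonal functions
$$G=\sum_\ell\chi(\ell/J)Z_\ell,\qquad z_\ell=N_\ell^{-1/2}Z_\ell,\qquad H_\omega=\sum_{2J<\ell\le3J}\omega_\ell z_\ell,$$
where $\omega_\ell=\pm1$. Then $G*H_\omega=H_\omega$ and $\|H_\omega\|_2=\sqrt J$. It is known that $\|G\|_1\le C$ (Narcowich, Petrushev and Ward, 2006). Since $\|G\|_\infty\le CJ^d$,
$$\|G\|_q\le CJ^{d(1-1/q)},\qquad1\le q\le\infty.\tag{14}$$

The classical bound for ultraspherical polynomials gives $z_\ell(\cos\theta)^2\sin^{d-1}\theta\le C$ (Szegő, 1975, Section 7.33). Thus a fixed band around the equator carries at least half of $\int z_\ell^2=1$, and $z_\ell$ is uniformly bounded on this band. Hence $\|z_\ell\|_1\ge c$. For independent uniform signs, the inequalities of Khintchine and Minkowski give
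$$\mathrm E\|H_\omega\|_1\ge2^{-1/2}\Big(\sum_{2J<\ell\le3J}\|z_\ell\|_1^2\Big)^{1/2}\ge2c_1\sqrt J\tag{15}$$
for a constant $c_1>0$.

For any $g\in L_1$, the function $F(\omega)=\|H_\omega-g\|_1$ is convex and 1-Lipschitz on $\mathbf R^J$. By symmetry, $\mathrm EF\ge\mathrm E\|H_\omega\|_1$. Talagrand's inequality for such functions states that $P(|F-\mathrm EF|\ge x)\le Ce^{-cx^2}$. Therefore, for a constant $c_2>0$,
$$\sup_gP\big(\|H_\omega-g\|_1\le c_1\sqrt J\big)\le Ce^{-c_2J}.\tag{16}$$

**Lemma 7.1** *Let $p$ be as in Theorem 4.1. Put $t=J^{1/(2\gamma)}$ if $p<2$, and $t=J^{d/4}$ if $p>4$. Let $g$ be a polynomial density with $|g-1|\le1/4$, and let $J$ be sufficiently large, depending on $g$.*

*There is a finite set of pairs $(U,K)$, not depending on $n$, with the following properties. Each $U$ is a nonzero polynomial with degrees in $]J,4J[$ and $\|U\|_\infty\le Ct^{4d+1}$. Each $K$ is a kernel of degree at most $4J$ with $\|K\|_2\le2t$. For $n\ge t^{8d+3}$, the functions $f_U=g+n^{-1/2}U$ are densities,*
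$$\|f_U-K*f_U\|_p\le Ct/\sqrt n,\tag{17}$$
*and every estimator satisfies*
$$\max_UP_{f_U}\big(\|\check f_n-f_U\|_p\ge c\,t^\gamma/\sqrt n\big)\ge1/4.\tag{18}$$
*The constants depend only on $d$ and $p$.*

**Proof.** Let $K_0$ be the sum of the $Z_\ell$ up to the degree of $g$. Take $J$ larger than this degree, and so large that $\|K_0\|_2\le t$. The bound on $\|U\|_\infty$ implies $f_U\ge1/2$ for large $J$. Below, $0<\beta\le1$ is a small constant.

*The case $p<2d/(2d-1)$.* Here $t^\gamma=\sqrt J$ and $t^2=J^{1/2+d(1-1/p)}$. Put $\alpha=\sqrt J/t$, so that $1\le\alpha\le t$ and $\alpha J^{d(1-1/p)}=t$. Define
$$U_\omega=\alpha G+\beta H_\omega,\qquad K_\omega=K_0+(\beta/\alpha)H_\omega .$$
Then $\|K_\omega\|_2\le2t$, and $\|U_\omega\|_\infty\le C\alpha J^d\le Ct^{4d+1}$ because $J\le t^4$. Writing $f_\omega=f_{U_\omega}$, we have
$$\sqrt n\,(f_\omega-K_\omega*f_\omega)=\alpha G-(\beta^2/\alpha)H_\omega*H_\omega .$$
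Since $\|H_\omega*H_\omega\|_2^2=\sum_{2J<\ell\le3J}N_\ell^{-1}\le1$, inequality (17) follows from (14).

Put $f_*=g+n^{-1/2}\alpha G$. This is the average of the $f_\omega$, so $f_*\ge1/2$. The likelihood ratio of a sample from $f_\omega$ with respect to a sample from $f_*$ has second moment
$$\Big(1+\int(f_\omega-f_*)^2/f_*\Big)^n\le e^{2\beta^2J}.$$
Apply the Schwarz inequality jointly in $\omega$ and the sample, and then apply (16) for each fixed sample. This gives
$$2^{-J}\sum_\omega P_{f_\omega}\big(\|\check f_n-f_\omega\|_1\le\beta c_1\sqrt{J/n}\big)\le Ce^{\beta^2J-c_2J/2}.$$
If $\beta^2\le c_2/4$, the right side tends to zero as $J\to\infty$. This proves (18).

*The case $p>4$.* By (15), there is an $\omega$ for which $H=H_\omega/\sqrt J$ satisfies $\|H\|_1\ge2c_1$. Put
$$V=G*\operatorname{sign}H,\qquad W=H*V=H*\operatorname{sign}H .$$
Then $\|V\|_\infty\le C$, $\|W\|_\infty\le1$ and $W(\eta)=\|H\|_1\ge2c_1$. The multipliers of $H$ are at most $CJ^{-d/2}=Ct^{-2}$ in absolute value. Hence
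$$\|H*W\|_\infty\le\|W\|_2\le Ct^{-2}.$$
Because $W=G*W$, Hölder's inequality and (14) give $\|W\|_p\ge cJ^{-d/p}=ct^{-4/p}$.

Define
$$U_\pm=tV\pm\beta t^2W,\qquad K_\pm=K_0\pm\beta tH .$$
Then $\|U_\pm\|_\infty\le Ct^2$ and $\|K_\pm\|_2\le2t$. Also $U_\pm\neq0$ for large $J$, since $\|V\|_2\ge W(\eta)$ and $\|t^2W\|_2\le C$. Inequality (17) follows from
$$\sqrt n\,(f_\pm-K_\pm*f_\pm)=tV-\beta^2t^3H*W,$$
where $f_\pm=f_{U_\pm}$.

We have $n\int(f_+-f_-)^2/f_-\le C\beta^2$. For small $\beta$, the total variation distance between the two sample distributions is therefore at most $1/2$. Under one of them, the error of $\check f_n$ is at least
$$\|f_+-f_-\|_p/2\ge c\,t^{2-4/p}/\sqrt n$$
with probability at least $1/4$. This proves (18). □

**Proof of Theorem 4.1.** For the kernels of Lemma 7.1 and large $J$,
$$\|K\|_\infty\le CJ^{d/2}\|K\|_2\le\sqrt n\,\|K\|_2 .$$
By (17) and Lemma 2.1 (ii),
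$$\rho_n(f)\le C_3t/\sqrt n\tag{19}$$
for every density $f$ with $\|f-f_U\|_\infty\le1/n$, where $C_3\ge1$ depends only on $d$ and $p$. Indeed, replacing $f_U$ by $f$ changes the bias by at most $(1+\|K\|_2)/n$.

**(i)** Denote the number $t$ of the lemma by $t_J$. Take $g=1$ and the largest $J$ with $C_3t_J\le t$, so that $t_J\ge ct$. For $n\ge t^{8d+3}$ we have $|f_U-1|\le Ct^{-1/2}$, and so $f_U\le B$ when $t_0$ is large. The assertion follows from (18) and (19).

**(ii)** Put $g^{(0)}=1$ and $n_0=1$. At step $j\ge1$, apply Lemma 7.1 to $g^{(j-1)}$, with $J$ so large that the corresponding $t=t_j$ satisfies $t_j^{\gamma-1}\ge j$. Choose a sample size $n_j>\max(n_{j-1},t_j^{8d+3})$ so large that each of the finitely many functions $n_j^{-1/2}U$ has $C^j$ norm at most $2^{-j}/(8n_{j-1})$. Let $g^{(j)}$ be a density $f_U$ attaining the maximum in (18) for $n=n_j$. Then $|g^{(j)}-1|\le1/8$, so the construction can be continued.

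The limit $f$ of the $g^{(j)}$ is an infinitely differentiable density with $|f-1|\le1/8$. It is not a polynomial, because each step adds new degrees.

Since $\|f-g^{(j)}\|_\infty\le1/(8n_j)$, the distributions of samples of size $n_j$ from $f$ and from $g^{(j)}$ differ by at most $1/16$ in total variation. By (18), for large $j$,
$$\mathrm E_f\|\check f_{n_j}-f\|_p\ge c\,t_j^\gamma/\sqrt{n_j}.$$
By (19), $\rho_{n_j}(f)+n_j^{-1/2}\le2C_3t_j/\sqrt{n_j}$. The ratio of the two quantities is at least $cj$. □
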